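\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{On the Distances Between Three Uniform Random Nodes in a Disk: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The edges of a random geometric graph (RGG) are dependent because the distances between its nodes are. For three independent nodes that are uniform in a planar disk, Badiu and Coon found the joint density of these distances in closed form, by computing a conditional density and integrating it case by case. We give a short, self-contained proof of their full result. Polar coordinates reduce the density to the area common to three equal disks. All cases of this area then come from one identity in barycentric coordinates. In the main case, the identity shows that a product of three differences of indicator functions vanishes almost everywhere, and multiplying out the product gives the formula term by term. The proof uses no conditioning, no antiderivatives and no description of the boundary of the overlap. It also merges two of the four branches of the original formula into one shorter expression.
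\end{abstract}

\section{Introduction}

Whether two devices in a wireless network can communicate depends largely on how far apart they are. Random geometric graphs (RGGs) capture this by placing nodes at random and linking each pair with a probability set by its distance~\cite{Penrose2016}. Quantities that involve the whole law of the graph, such as its entropy~\cite{Badiu2018,Vippathalla2026,Baker2026}, are therefore governed by the joint law of the inter-node distances.

Few such laws are known explicitly. The distance between two uniform points in a disk is classical~\cite{Solomon1978}. Finch~\cite{Finch2010}, adapting Parry's work in three dimensions, expressed the joint density of two sides of a uniform random triangle in a disk through a one-dimensional integral. Badiu and Coon~\cite[Prop.~1]{Badiu2018} obtained the density of all three sides in closed form. Their argument, which is presented in outline, conditions on the smallest concentric disk containing the nodes. We know of no later proof. A separate literature treats the area common to several disks, both by plane geometry~\cite{Kratky1978,Fewell2006} and through volume formulas for balls in any dimension~\cite{Edelsbrunner1995,Aomoto2017}.

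Here we give a simpler proof of the formula of~\cite{Badiu2018} for three independent uniform nodes in a disk, covering all of its cases. A standard change of variables shows that the density is an explicit multiple of the overlap area of three equal disks. The value of that area is known, but we do not quote it. Our contribution is to derive it in a few lines from the sign of a single weighted sum. Apart from the change-of-variables theorem, only elementary facts about triangles and circles are used.

\section{Three-Node Random Geometric Graph}
\subsection{Model}
Let $\mathcal{K}\subset\mathbb{R}^2$ be the closed disk of diameter $D$ centered at the origin, and let $Z_1,Z_2,Z_3$ be independent and uniform in $\mathcal{K}$. Put $R_{ij}=\|Z_i-Z_j\|$ and $\bm{R}_3=(R_{12},R_{13},R_{23})$. Conditionally on the positions, the edge indicators $X_{ij}$ are independent Bernoulli variables with means $p(R_{ij})$, for a given measurable function $p:[0,\infty)\to[0,1]$.

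\subsection{Probability Distribution}
The graph with edge pattern $(x_{ij})_{i<j}\in\{0,1\}^3$ has probability
\begin{equation*}
\mathbb{E}\prod_{i<j}p(R_{ij})^{x_{ij}}\left[1-p(R_{ij})\right]^{1-x_{ij}}.
\end{equation*}
Thus the pdf $f_{\bm{R}_3}$ of $\bm{R}_3$ determines the law and the entropy of the graph for every $p$. In~\cite{Badiu2018}, this entropy is also used, through Shearer's inequality, to bound that of larger graphs. That step is independent of the formula for $f_{\bm{R}_3}$, and we do not revisit it.

\section{Joint PDF of the Three Distances}\label{sec:pdf}
The obstacle to computing $f_{\bm{R}_3}$ is the requirement that all three nodes lie in $\mathcal{K}$. We handle it by holding the triangle still and moving the disk, a familiar device in integral geometry~\cite{Santalo1976}. The admissible centers form the intersection of three disks of diameter $D$, one around each vertex.

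To measure this intersection, we pair the disk around each vertex with the half-plane that contains the vertex and is bounded by the opposite side. If the circumdiameter of the triangle is at most $D$, then for almost every point of the plane there is a pair whose two indicator functions agree there. The product of the three differences is therefore zero, and its expansion gives the area.

The resulting area formula is a case of Edelsbrunner's angle-weighted inclusion--exclusion formula for independent balls~\cite{Edelsbrunner1995}, and it also appears in the work of Aomoto and Machida~\cite[Lemma~10]{Aomoto2017}. Expanding a vanishing product of indicators is the usual way to prove inclusion--exclusion and the Brianchon--Gram relation for a simplex. Our barycentric identity~\eqref{eq:key} is a form of Lagrange's classical identity for weighted squared distances. For the link between a large circumradius and the redundancy of one disk, see~\cite[Prop.~2.5 and Lemma~5.1]{Bako2026}. What we have not seen elsewhere is the pairing of disks with half-planes in~\eqref{eq:product} and its deduction from~\eqref{eq:key}.

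We keep the notation of~\cite{Badiu2018}. For positive $r_{12},r_{13},r_{23}$, with $r_{ji}=r_{ij}$, let $\bar r$ be the largest of the three and set
\begin{equation*}
Q=\Big(\sum_{i<j}r_{ij}^2\Big)^2-2\sum_{i<j}r_{ij}^4 .
\end{equation*}
These numbers are the sides of a nondegenerate triangle exactly when $Q>0$. The triangle then has area $\sqrt{Q}/4$, by Heron's formula, and circumdiameter $d=2r_{12}r_{13}r_{23}/\sqrt{Q}$. It is obtuse exactly when $2\bar r^2>\sum_{i<j}r_{ij}^2$.

Whenever $i,j,k$ occur together, $\{i,j,k\}=\{1,2,3\}$. Let $\theta_i$ be the angle at vertex $i$. Let $h_i$ be the signed distance of the circumcenter from the line through vertices $j$ and $k$, counted positive on the side of vertex $i$. The inscribed angle theorem gives
\begin{equation}\label{eq:trig}
r_{jk}=d\sin\theta_i,\qquad h_i=\tfrac{d}{2}\cos\theta_i .
\end{equation}
Lastly, put $\varphi(x)=\arccos x-x\sqrt{1-x^2}$ for $0\le x\le1$.

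\begin{proposition}\label{prop:pdf}
For three independent uniform points in a disk of diameter $D$, the vector $\bm{R}_3$ has a pdf on $(0,\infty)^3$ that vanishes unless $Q>0$ and $\bar r\le D$. When $Q>0$ and $\bar r\le D$,
\begin{equation}\label{eq:pdf}
f_{\bm{R}_3}(r_{12},r_{13},r_{23})=\frac{64\,d}{\pi^2D^4}\,F,
\end{equation}
where
\begin{equation}\label{eq:F}
F=\begin{cases}
\sum\limits_{i<j}\varphi\left(\frac{r_{ij}}{D}\right)-\frac{\pi}{2}+\frac{\sqrt{Q}}{D^2}, & d\le D,\\[2pt]
2\varphi\left(\frac{\bar r}{D}\right), & d>D,\text{ obtuse},\\[2pt]
0, & \text{otherwise}.
\end{cases}
\end{equation}
\end{proposition}
\begin{IEEEproof}
The complete argument is in the appendix.
\end{IEEEproof}

The last two branches of~\eqref{eq:F} are those of~\cite[Prop.~1]{Badiu2018}. The two remaining branches there are the cases $\chi=1$ and $\chi=0$ of the following restatement of our first branch.

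\begin{corollary}\label{cor:original}
Let $\chi=1$ if the triangle is obtuse and $\chi=0$ otherwise. If $Q>0$ and $d\le D$, then
\begin{multline}\label{eq:original}
F=\sum_{i<j}\left[\varphi\left(\frac{r_{ij}}{D}\right)-\frac{d^2}{D^2}\varphi\left(\frac{r_{ij}}{d}\right)\right]\\
-\frac{\pi}{2}\left(1-\frac{d^2}{D^2}\right)+2\chi\frac{d^2}{D^2}\varphi\left(\frac{\bar r}{d}\right).
\end{multline}
\end{corollary}
\begin{IEEEproof}
The area of the triangle is $\frac12\sum_i r_{jk}h_i$, so~\eqref{eq:trig} gives $\sqrt{Q}=d^2\sum_i\sin\theta_i\cos\theta_i$. It also gives
\begin{equation*}
\sin\theta_i\cos\theta_i=\frac{\pi}{2}-\theta_i\mp\varphi\left(\frac{r_{jk}}{d}\right),
\end{equation*}
with the upper sign for $\theta_i\le\pi/2$ and the lower sign for $\theta_i>\pi/2$. An obtuse angle faces the longest side, and the angles sum to $\pi$. Hence
\begin{equation*}
\frac{\sqrt{Q}}{d^2}=\frac{\pi}{2}-\sum_{i<j}\varphi\left(\frac{r_{ij}}{d}\right)+2\chi\,\varphi\left(\frac{\bar r}{d}\right),
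\end{equation*}
which turns the first line of~\eqref{eq:F} into~\eqref{eq:original}.
\end{IEEEproof}

\section{Checks and Comparison}
The appendix shows that $FD^2/4$ is the area common to the three disks, which makes~\eqref{eq:F} easy to test. If a triangle of fixed shape shrinks to a point, then $F\to\pi$, and we recover the area of one disk. If all sides equal $D/2$, then $F=(\pi-\sqrt3)/2$, and we recover the area of the Reuleaux triangle of width $D/2$. At $d=D$, eq.~\eqref{eq:original} reduces to $2\chi\varphi(\bar r/D)$, so the branches agree where they meet.

The derivation in~\cite{Badiu2018} starts from the law of the distance between a boundary point and an interior point. It convolves two uniform angles into a trapezoidal law, transforms this law twice, decides which vertices can lie on the conditioning circle, and averages over them. The piecewise result is then integrated over the diameter of that circle. Of these steps, we retain only the passage from an angle to the opposite side.

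The proof also avoids the work behind the existing overlap formulas. The plane-geometry route~\cite{Fewell2006} must first decide whether the overlap is a circular triangle, and then find its corners and dissect it. The formulas of~\cite{Edelsbrunner1995,Aomoto2017} come from general theories of arrangements of balls, under hypotheses on how the spheres intersect. Below, the intersection points of the circles play no role in the three-disk argument, and acute and obtuse triangles with $d\le D$ are treated together.

\section{Conclusion}
We rederived the joint density of the distances between three independent uniform nodes in a disk. Its branches come from one affine identity, evaluated at the moving point when $d\le D$ and at the circumcenter when $d>D$. The proof also explains the terms of the main branch: they are the areas of three half-lenses, of three sectors that add up to half a disk, and of the triangle itself.

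\appendix[Proof of Proposition~\ref{prop:pdf}]

\emph{Reduction to an area.}
Collinear triples form a null set. Writing $e(\alpha)=(\cos\alpha,\sin\alpha)$, every other triple in the plane is uniquely of the form $z_i=z_1+a_i$, where
\begin{equation*}
a_1=0,\quad a_2=r_{12}\,e(\alpha),\quad a_3=r_{13}\,e(\alpha\pm\theta_1),
\end{equation*}
with $\alpha\in[0,2\pi)$ and $\theta_1\in(0,\pi)$. For either sign, the volume element is $r_{12}r_{13}\,\dd r_{12}\,\dd r_{13}\,\dd\theta_1\,\dd\alpha\,\dd z_1$. For fixed $r_{12}$ and $r_{13}$, the law of cosines maps $\theta_1$ bijectively onto the values of $r_{23}$ with $Q>0$, and $r_{23}\,\dd r_{23}=r_{12}r_{13}\sin\theta_1\,\dd\theta_1$. Since $r_{23}=d\sin\theta_1$, the volume element becomes
\begin{equation*}
d\cdot\dd r_{12}\,\dd r_{13}\,\dd r_{23}\,\dd\alpha\,\dd z_1 .
\end{equation*}

Let $B_i$ be the closed disk of diameter $D$ centered at $a_i$. Then $z_i\in\mathcal{K}$ if and only if $-z_1\in B_i$. The area $A=|B_1\cap B_2\cap B_3|$ depends neither on $\alpha$ nor on the sign. Integrating out $z_1$ and $\alpha$ and adding the two signs, we get
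\begin{equation*}
f_{\bm{R}_3}=\frac{4\pi d\,A}{(\pi D^2/4)^3}=\frac{64\,d}{\pi^2D^4}\cdot\frac{4A}{D^2}
\end{equation*}
on $\{Q>0\}$. If $\bar r>D$, two of the disks are disjoint and $A=0$. It remains to show that $4A/D^2=F$ when $\bar r\le D$. In that range, the lens $B_j\cap B_k$ consists of two equal circular segments, each a sector minus a triangle, so
\begin{equation}\label{eq:lens}
|B_j\cap B_k|=\frac{D^2}{2}\,\varphi\left(\frac{r_{jk}}{D}\right).
\end{equation}

\emph{The identity.}
Let $c$ be the circumcenter of $a_1a_2a_3$, and let $\lambda_i(x)$ be the barycentric coordinates of $x\in\mathbb{R}^2$, defined by $x=\sum_i\lambda_i(x)a_i$ and $\sum_i\lambda_i(x)=1$. Put $q_i(z)=\|z-a_i\|^2-D^2/4$, so that $B_i=\{q_i\le0\}$. For all $x,z\in\mathbb{R}^2$,
\begin{equation}\label{eq:key}
\sum_i\lambda_i(x)q_i(z)=\|x-z\|^2-\|x-c\|^2+\frac{d^2-D^2}{4},
\end{equation}
because both sides are affine in $x$ and they agree at $x=a_1,a_2,a_3$.

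\emph{The case $d\le D$.}
Let $H_i=\{\lambda_i\ge0\}$, the half-plane bounded by the line $a_ja_k$ and containing $a_i$. Taking $x=z$ in~\eqref{eq:key} gives $\sum_i\lambda_i(z)q_i(z)\le0$. If $z$ lies on none of the three lines $\partial H_i$ and none of the three circles $\partial B_i$, no term of this sum is zero. So $\lambda_i(z)q_i(z)<0$ for some $i$, which means that $z$ belongs to both of $H_i$ and $B_i$, or to neither. Therefore, almost everywhere,
\begin{equation}\label{eq:product}
(\ind_{H_1}-\ind_{B_1})(\ind_{H_2}-\ind_{B_2})(\ind_{H_3}-\ind_{B_3})=0 .
\end{equation}
Multiplying out gives the indicators of eight bounded sets, and taking their areas gives
\begin{multline*}
A=|H_1\cap H_2\cap H_3|-\sum_i|B_i\cap H_j\cap H_k|\\
+\sum_i|H_i\cap B_j\cap B_k| .
\end{multline*}
The first set is the triangle, of area $\sqrt{Q}/4$. The set $B_i\cap H_j\cap H_k$ is a sector of $B_i$ with angle $\theta_i$, so the three sectors have total area $\pi D^2/8$. The set $H_i\cap B_j\cap B_k$ is half of the lens $B_j\cap B_k$, which is symmetric about the line $a_ja_k$. By~\eqref{eq:lens},
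\begin{equation*}
\frac{4A}{D^2}=\frac{\sqrt{Q}}{D^2}-\frac{\pi}{2}+\sum_{i<j}\varphi\left(\frac{r_{ij}}{D}\right).
\end{equation*}

\emph{The case $d>D$.}
Taking $x=c$ in~\eqref{eq:key} gives
\begin{equation}\label{eq:positive}
\sum_i\lambda_i(c)q_i(z)>0\quad\text{for every }z.
\end{equation}
The weight $\lambda_i(c)$ has the sign of $h_i$, which by~\eqref{eq:trig} is the sign of $\cos\theta_i$. If the triangle is not obtuse, all weights are nonnegative. Then~\eqref{eq:positive} shows that every $z$ has some $q_i(z)>0$, so $A=0$.

If $\theta_i$ is obtuse, then $\lambda_i(c)<0$ and the other two weights are positive. For $z\in B_j\cap B_k$, the terms $j$ and $k$ in~\eqref{eq:positive} are nonpositive, which forces $q_i(z)<0$. Thus $B_j\cap B_k\subset B_i$. Since $r_{jk}=\bar r$, eq.~\eqref{eq:lens} yields $4A/D^2=2\varphi(\bar r/D)$. This proves~\eqref{eq:pdf} and~\eqref{eq:F} in all cases.\hfill$\blacksquare$

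\end{document}
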